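\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Subsampling along the regularization path\\ in reproducing kernel Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal subsampling probabilities of a kernel estimator depend on its regularization parameter $\lambda$, which is usually still to be tuned when the subsample is drawn. This work asks how much larger a single subsample must be in order to match, for every $\lambda\in[a,1]$, the L-optimal subsample designed for $\lambda$. In the worst case over normalized kernels and distributions, the factor is of order $\log(1/a)$ for the exponential loss, of order $\log^{3/2}(1/a)$ for the logistic loss, and equivalent to $\log^2(1/a)/(4\pi^2)$ for least squares. It is polynomial in $1/a$ for the quartic loss, and of exact order $a^{-1/(2p-1)}$ for the $p$-th power of the hinge loss, $p\ge3$. A plug-in scheme attains the upper bounds up to a smoothing factor, and satisfies a central limit theorem for the whole path.
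\end{abstract}

\section{Introduction}

When a dataset is too large for a kernel method, one may train on a small reweighted part of it. Optimal subsampling chooses the inclusion probabilities so as to minimize the trace of an asymptotic covariance \citep{wang18,wang22}. \citet{vs26} recently carried this approach over to ridge-penalized learning in a reproducing kernel Hilbert space (RKHS). For a normalized kernel, they show that a point should be picked with probability proportional to the absolute derivative of its loss at the regularized risk minimizer.

This minimizer, and hence the optimal scheme, depends on the regularization parameter $\lambda$. A kernel method is however seldom trained once: it is trained along a path of values of $\lambda$, among which one is selected. Drawing a new subsample for each value means going back to the full dataset and building a new Gram matrix each time. It is thus natural to ask whether one subsample can serve the whole path, and at what price.

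Existing results give little information on this price. For linear ridge regression, \citet{chen22} derive probabilities once the ridge parameter is fixed. \citet{mahendran22} average the optimal probabilities of finitely many candidate models, for which the generic guarantee is a factor equal to the number of candidates. Path-following methods bound the number of values of $\lambda$ needed to reach a given optimization accuracy \citep{giesen12,ndiaye19}, which does not control ratios of probabilities. Coresets approximate the objective function at every hypothesis. For logistic regression, the optimal dimension-free sample size for this stronger goal is of order $1/\lambda$ up to logarithms \citep{alishahi26}.

The closest work is the multi-objective sampling of \citet{cohen15}, which takes the pointwise maximum of the probabilities dedicated to each objective. The mass of this maximum is also known as total sensitivity \citep{langberg10} and as the Shtarkov sum \citep{shtarkov87}. \citet{cohen15} proves that it is logarithmic in the number of points when all objectives are monotone functions of one score. A regularization path has no such ordering, since a point may gain and lose importance many times as $\lambda$ decreases.

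We keep this construction and determine its cost along the path $\lambda\in[a,1]$. For the exponential, logistic and squared losses, the cost is polylogarithmic in $1/a$, whatever the normalized kernel, the dimension and the distribution. The exponents are respectively $1$, $3/2$ and $2$. In the worst case, no other choice of probabilities improves on these exponents, nor on the leading constant $1/(4\pi^2)$ for least squares. The cost is polynomial for powers of the hinge loss, and for the quartic-quadratic Huber loss that \citet{vs26} introduce in order to obtain contrasted probabilities. To our knowledge, these are the first sharp bounds for this problem.

Section~\ref{sec:back} recalls the setting and Section~\ref{sec:sim} defines the price of a path. The main results are in Section~\ref{sec:price}, and Section~\ref{sec:pilot} gives a piloted procedure with its limit distribution. Proofs are deferred to Appendix~\ref{sec:proofs}.

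\section{Background}\label{sec:back}

Let $Z=(X,Y)\in\mathcal X\times\mathcal Y\subset\R^d\times\R$, let $\HH$ be the RKHS of a kernel $k$ on $\mathcal X$, with norm $\|\cdot\|$, and write $K_x=k(x,\cdot)$. The loss $\ell(\hat y,y)$ is non-negative, convex and twice differentiable in $\hat y$, with derivatives $\ell'$ and $\ell''$. For $\lambda>0$, let $h_\lambda$ be the minimizer of
\[
\risk_\lambda(h)=L(h)+\frac\lambda2\|h\|^2,\qquad L(h)=\E[\ell(h(X),Y)].
\]
Throughout, $\Lambda=[a,b]$ with $0<a<b\le1$. We set
\[
g_\lambda(z)=\ell'(h_\lambda(x),y)K_x,\quad
\psi_\lambda(z)=|\ell'(h_\lambda(x),y)|,\quad
m_\lambda=\E[\psi_\lambda(Z)],\quad
\bar\psi_\lambda=\frac{\psi_\lambda}{m_\lambda},
\]
and often omit the argument $Z$ inside expectations.

\subsection{Assumptions}

\begin{assumption}\label{hyp:k}
The kernel is continuous and $k(x,x)=1$ for all $x\in\mathcal X$.
\end{assumption}

This covers radial kernels, as well as the linear kernel on the unit sphere.

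\begin{assumption}\label{hyp:l}
For all $B>0$, there is a function $\phi_B$ with $\E[\phi_B(Y)^4]<\infty$ such that $\ell(\cdot,y)$, $\ell'(\cdot,y)$ and $\ell''(\cdot,y)$ are bounded by $\phi_B(y)$ and $\phi_B(y)$-Lipschitz on $[-B,B]$. Moreover, $\PP(\ell'(0,Y)\ne0)>0$.
\end{assumption}

Both assumptions are in force in all that follows. The first part of Assumption~\ref{hyp:l} gathers the regularity conditions of \citet{vs26} and makes $L$ twice continuously differentiable. Stationarity gives
\begin{equation}\label{eq:stat}
\lambda h_\lambda=-\E[g_\lambda],\qquad\text{hence}\qquad \lambda\|h_\lambda\|\le m_\lambda .
\end{equation}
The last condition then ensures that $m_\lambda>0$, since $m_\lambda=0$ would force $h_\lambda=0$.

\subsection{L-optimality for a fixed regularization parameter}

Given $n$ independent copies of $Z$, Poisson subsampling keeps about $s_n$ of them, with probabilities proportional to $\psi(Z_i)$ for some interest function $\psi$. The subsampled risk minimizer $h^*_\lambda$ is computed with inverse probability weights. If $s_n\to\infty$, $s_n/n\to0$, and the probabilities are neither too small nor truncated at one, \citet[Theorem~3.3]{vs26} prove that $\sqrt{s_n}\,\nabla^2\risk_\lambda(h_\lambda)(h^*_\lambda-h_\lambda)$ is asymptotically centered Gaussian, with covariance operator
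\[
\Sigma_\lambda(\psi)=\E[\psi]\;\E\left[\frac{g_\lambda\otimes g_\lambda}{\psi}\right].
\]
For Multinomial subsampling, or when $s_n/n$ has a positive limit, their covariance differs from this one by a term that does not depend on $\psi$.

We allow any $\psi\ge0$ with $0<\E[\psi]<\infty$, with the conventions $0/0=0$ and $u/0=\infty$ for $u>0$. By the Cauchy--Schwarz inequality,
\[
\tr\Sigma_\lambda(\psi)=\E[\psi]\,\E[\psi_\lambda^2/\psi]\ge m_\lambda^2=\tr\Sigma_\lambda(\psi_\lambda).
\]
This is the L-optimality of $\psi_\lambda$ \citep[Proposition~4.1]{vs26}.

\section{Simultaneous variance reduction}\label{sec:sim}

In the spirit of standardized design criteria \citep{dette97}, we compare a common interest function with the best one for each $\lambda$. The \emph{price} of $\Lambda$ is
\[
\Cp(\Lambda)=\inf_\psi\ \sup_{\lambda\in\Lambda}\ \frac{\tr\Sigma_\lambda(\psi)}{\tr\Sigma_\lambda(\psi_\lambda)} .
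\]
Since variances scale as $1/s_n$, it is the factor by which a common subsample must be enlarged to be as precise as every dedicated one. We also define the \emph{envelope} of the path and its mass,
\[
\Psi(z)=\sup_{\lambda\in\Lambda}\bar\psi_\lambda(z),\qquad \Sp(\Lambda)=\E[\Psi(Z)].
\]
The following elementary proposition relates the two quantities.

\begin{proposition}[Envelope and disjoint events]\label{prop:env}
For all $\lambda\in\Lambda$,
\[
\Sigma_\lambda(\Psi)\preceq\Sp(\Lambda)\,\Sigma_\lambda(\psi_\lambda).
\]
Moreover, for any disjoint events $A_1,\dots,A_N$ and any $\lambda_1,\dots,\lambda_N\in\Lambda$,
\[
\sum_{j=1}^N\E[\bar\psi_{\lambda_j}\mathbf 1_{A_j}]^2\le\Cp(\Lambda)\le\Sp(\Lambda).
\]
\end{proposition}

The first inequality is between operators. An upper bound on $\Sp(\Lambda)$ therefore also controls the asymptotic variance of each prediction $h^*_\lambda(x)$.

\begin{remark}
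Reusing the probabilities that are optimal for another value $\mu$ is not a substitute. For least squares, suppose that $Y$ has a continuous positive density given $X$ and that $\PP(h_\mu(X)\neq h_\lambda(X))>0$. Then $\tr\Sigma_\lambda(\psi_\mu)=\infty$, because $(y-h_\lambda(x))^2/|y-h_\mu(x)|$ is not integrable near $h_\mu(x)$.
\end{remark}

\section{Price of the regularization path}\label{sec:price}

We consider the squared loss $(\hat y-y)^2/2$ and, for $y\in\{\pm1\}$, the exponential loss $e^{-y\hat y}$, the logistic loss $\log(1+e^{-y\hat y})$ and the $p$-hinge loss $(1-y\hat y)_+^p/p$. We take $p\ge3$, so that the last one meets Assumption~\ref{hyp:l}. Our first result gives explicit bounds that involve neither the kernel nor the distribution.

\begin{theorem}[Distribution-free bounds]\label{thm:upper}
Under Assumptions~\ref{hyp:k} and~\ref{hyp:l},
\begin{align*}
\Sp([a,b])&\le1+\tfrac14\log(b/a)&&\text{for the exponential loss,}\\
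\Sp([a,b])&\le1+\tfrac16\bigl(\log^{3/2}(4/a)-\log^{3/2}(4/b)\bigr)&&\text{for the logistic loss,}\\
\Sp([a,b])&\le2+\tfrac32\lceil\log_4(b/a)\rceil\,\lceil\log_3(2/a)\rceil&&\text{for the squared loss.}
\end{align*}
\end{theorem}

For kernel logistic regression, the price is thus below $8.5$ on $[10^{-5},1]$ and below $5.2$ on $[10^{-6},10^{-4}]$.

\begin{remark}
Theorem~\ref{thm:upper} applies to the empirical distribution of any dataset, where it has a non-asymptotic meaning. Draw the L-optimal Poisson subsamples of nominal size $s$, for all $\lambda\in\Lambda$, from the same uniform variables, as in \citet{cohen15}. Their union has expected size at most $s\,\Sp(\Lambda)$, however large $n$ is.
\end{remark}

We now turn to optimality. Let $\overline\Cp(a)$ and $\overline\Sp(a)$ be the suprema of $\Cp([a,1])$ and $\Sp([a,1])$ over all input spaces, kernels and distributions satisfying the assumptions. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the loss.

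\begin{theorem}[Worst-case price]\label{thm:main}
As $a\to0$,
\begin{enumerate}
\item[(i)] for the exponential loss, $\overline\Cp(a)\asymp\overline\Sp(a)\asymp\log(1/a)$;
\item[(ii)] for the logistic loss, $\overline\Cp(a)\asymp\overline\Sp(a)\asymp\log^{3/2}(1/a)$;
\item[(iii)] for the squared loss, $\displaystyle\overline\Cp(a)\sim\overline\Sp(a)\sim\frac{\log^2(1/a)}{4\pi^2}$;
\item[(iv)] for the $p$-hinge loss, $\overline\Cp(a)\asymp\overline\Sp(a)\asymp a^{-1/(2p-1)}$.
\end{enumerate}
The lower bounds hold with the linear kernel on a unit sphere and $|Y|\le1$.
\end{theorem}

In (i)--(iii), one logarithm counts the octaves $[\lambda,2\lambda]$ contained in $[a,1]$. The remaining factor counts the disjoint groups of points that can become important within one octave. For the exponential loss, the motion of $\bar\psi_\lambda$ is controlled by the decrease of $m_\lambda$, and this number is bounded. For the logistic loss, a few badly misclassified points can shift importance across $\sqrt{\log(1/a)}$ groups while $m_\lambda$ hardly changes. For least squares, residuals are resolvents in $\lambda$, and the number is given by a rational approximation problem.

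The orders in (ii) and (iii) do not come from the use of a linear kernel.

\begin{proposition}[Gaussian kernels]\label{prop:gauss}
Restrict the supremum defining $\overline\Cp(a)$ to Gaussian kernels, of any dimension and bandwidth. It is still of order $\log^{3/2}(1/a)$ for the logistic loss and of order $\log^2(1/a)$ for the squared loss.
\end{proposition}

\citet[Examples~2 and~3]{vs26} point out that losses which are flat near zero residual give probabilities of very different magnitudes. The next result shows that these probabilities can be very sensitive to $\lambda$. It covers the $L^4$ loss and their quartic-quadratic Huber loss with the threshold $1$ used in their experiments. We do not claim that the exponent is sharp.

\begin{proposition}[Quartic losses]\label{prop:quartic}
Suppose that $\ell(\hat y,y)=(\hat y-y)^4/4$ whenever $|\hat y-y|\le1$. For all small enough $a$, there are a kernel and a distribution such that $\Cp([a,2a])\gtrsim a^{-1/21}$.
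\end{proposition}

\section{Piloted path estimator}\label{sec:pilot}

The envelope depends on the unknown path. Following the two-step strategy of \citet{vs26}, we estimate it from a pilot and mix it with uniform probabilities. This gives Algorithm~\ref{alg}, in which all the estimators $h^*_\lambda$ share one subsample, one set of weights and one Gram matrix.

\begin{algorithm}[ht]
Require $\Lambda$, a subsample size $s_n\le n$, a pilot size $k_n\le n$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item Compute the regularization path $(\hat h_\lambda)_{\lambda\in\Lambda}$ of $k_n$ points drawn uniformly without replacement.
\item With $\hat\psi_{\lambda,i}=|\ell'(\hat h_\lambda(X_i),Y_i)|$, set
\[
\hat\Psi_i=\sup_{\lambda\in\Lambda}\frac{\hat\psi_{\lambda,i}}{n^{-1}\sum_j\hat\psi_{\lambda,j}},\qquad \hat\Sp=\frac1n\sum_{i=1}^n\hat\Psi_i
\]
(take $\hat\Psi_i=1$ for all $i$ if a denominator vanishes).
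\item Set $\hat q_i=(1-\alpha)\hat\Psi_i/\hat\Sp+\alpha$ and $\rho_i=1\wedge(s_n\hat q_i/n)$, and draw independently $\delta_i\sim\mathrm{Ber}(\rho_i)$.
\item For $\lambda\in\Lambda$, return the minimizer $h^*_\lambda$ of
\[
\frac1n\sum_{i=1}^n\frac{\delta_i}{\rho_i}\,\ell(h(X_i),Y_i)+\frac\lambda2\|h\|^2 .
\]
\end{enumerate}
\caption{Piloted path estimator}\label{alg}
\end{algorithm}

\begin{theorem}[Asymptotic normality of the piloted path]\label{thm:clt}
Under Assumptions~\ref{hyp:k} and~\ref{hyp:l}, fix $\Lambda$ and $\alpha$, and let $k_n\to\infty$, $s_n\to\infty$ and $s_n/n\to0$. Then $\hat\Sp\to\Sp(\Lambda)$ in probability, and
\[
\Bigl(\sqrt{s_n}\,\nabla^2\risk_\lambda(h_\lambda)(h^*_\lambda-h_\lambda)\Bigr)_{\lambda\in\Lambda}
\]
converges in distribution in $C(\Lambda,\HH)$ to a centered Gaussian process $G$ such that
\[
\E[G_\lambda\otimes G_\mu]=\E\left[\frac{g_\lambda\otimes g_\mu}{q_\alpha}\right],\qquad q_\alpha=(1-\alpha)\frac{\Psi}{\Sp(\Lambda)}+\alpha .
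\]
For all $\lambda\in\Lambda$, the covariance of $G_\lambda$ satisfies
\[
\Sigma_\lambda(q_\alpha)\preceq\frac{\Sp(\Lambda)}{1-\alpha}\,\Sigma_\lambda(\psi_\lambda)
\qquad\text{and}\qquad
\Sigma_\lambda(q_\alpha)\preceq\frac1\alpha\,\Sigma_\lambda(1).
\]
\end{theorem}

\begin{remark}
The estimate $\hat\Sp$ is available before the subsample is drawn, so that the budget can be set from the dataset at hand instead of the worst case. Furthermore, the convergence is uniform in $\lambda$, which allows tuning on the subsample itself. If any data-driven $\hat\lambda_n\in\Lambda$ converges in probability to a constant $\lambda_0$, at any rate, then the process evaluated at $\hat\lambda_n$ (and thus centered at $h_{\hat\lambda_n}$) converges in distribution to $G_{\lambda_0}$.
\end{remark}

\section{Conclusion and discussion}

For the exponential, logistic and squared losses, one subsample is L-optimal along the whole regularization path up to a polylogarithmic factor. The envelope of the dedicated probabilities has the best worst-case order for these losses, and the best leading constant for least squares. For powers of the hinge loss and for quartic losses, no such subsample exists in general, even over a single octave.

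Several questions remain open. We have not determined the leading constants for the classification losses, nor the exponent for $L^p$ regression. Our lower bounds use distributions that depend on $a$, and the price may be smaller for a fixed kernel in a fixed dimension. Finally, Theorem~\ref{thm:clt} keeps $\Lambda$ fixed, and it would be useful to know how fast $a$ may decrease with $s_n$.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

Throughout the appendix, $T=\log(1/a)$ and $\sigma(u)=1/(1+e^{-u})$. We repeatedly use that $\Sp$ is subadditive over unions of intervals.

\subsection{Proof of Proposition~\ref{prop:env}}

Since $\Psi\ge\psi_\lambda/m_\lambda$, one has $\E[\Psi]/\Psi\le\Sp(\Lambda)\,m_\lambda/\psi_\lambda$ wherever $g_\lambda\neq0$. This gives the operator inequality, and taking traces gives $\Cp(\Lambda)\le\Sp(\Lambda)$.

Conversely, normalize $\psi$ by $\E[\psi]=1$ and suppose that $M=\sup_{\lambda\in\Lambda}\E[\bar\psi_\lambda^2/\psi]$ is finite. By Cauchy--Schwarz, $\E[\bar\psi_{\lambda_j}\mathbf 1_{A_j}]^2\le M\,\E[\psi\mathbf 1_{A_j}]$, and the right-hand sides sum to at most $M$. \qed

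\subsection{Proof of Theorem~\ref{thm:upper}}

A dot denotes the derivative with respect to $t=\log(1/\lambda)$. We write
\[
H_\lambda=\nabla^2L(h_\lambda)=\E[\ell''(h_\lambda(X),Y)K_X\otimes K_X].
\]

\begin{lemma}\label{lem:energy}
The path is continuously differentiable, and
\[
\ip{\dot h_\lambda}{H_\lambda\dot h_\lambda}\le\min\Bigl\{\frac\lambda4\|h_\lambda\|^2,\ -\frac{\dd}{\dd t}L(h_\lambda)\Bigr\}.
\]
\end{lemma}

\begin{proof}
The implicit function theorem applied to $\nabla L(h_\lambda)+\lambda h_\lambda=0$ gives $(H_\lambda+\lambda)\dot h_\lambda=\lambda h_\lambda$. The first bound follows from $\lambda^2u/(u+\lambda)^2\le\lambda/4$ for $u\ge0$. For the second one,
$\ip{\dot h_\lambda}{H_\lambda\dot h_\lambda}\le\ip{\dot h_\lambda}{\lambda h_\lambda}=-\ip{\dot h_\lambda}{\nabla L(h_\lambda)}$.
\end{proof}

\begin{lemma}\label{lem:length}
For the exponential and logistic losses, let $v_\lambda=\dot\psi_\lambda/\psi_\lambda$. Then
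\[
\Sp([a,b])\le1+\frac12\int_a^b\Bigl(\E[\bar\psi_\lambda v_\lambda^2]-\E[\bar\psi_\lambda v_\lambda]^2\Bigr)^{1/2}\frac{\dd\lambda}\lambda .
\]
\end{lemma}

\begin{proof}
For each $z$, $2\Psi(z)$ is at most $\bar\psi_a(z)+\bar\psi_b(z)$ plus the total variation of $\lambda\mapsto\bar\psi_\lambda(z)$. The derivative of $\bar\psi_\lambda$ in $t$ is $\bar\psi_\lambda(v_\lambda-\E[\bar\psi_\lambda v_\lambda])$, all quantities being bounded on $\Lambda$. Take expectations and apply Cauchy--Schwarz.
\end{proof}

For the squared loss, we combine two classical tools. The first is rational approximation of a resolvent with logarithmically spaced nodes \citep{newman64,maday02,bt17}. The second is Auerbach's lemma, used for $\ell_p$ sampling by \citet{dasgupta09}. It states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. For a subspace $V\subset L^1$, summing the absolute values of this basis gives a function $\Phi_V\ge0$ such that
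\begin{equation}\label{eq:auerbach}
\E[\Phi_V]=\dim V,\qquad |f|\le\Phi_V\,\E|f|\quad\text{for all }f\in V,
\end{equation}
outside a single null set.

Let $r_\lambda=Y-h_\lambda(X)$ and $\Gamma=\E[K_X\otimes K_X]$, so that $(\Gamma+\lambda)h_\lambda=\E[YK_X]$. Call $R=R_1/R_2$ \emph{admissible of degree $D$} if $R_2(u)=\prod_{j=1}^D(u+\mu_j)$ with all $\mu_j>0$, and if $R_1$ is a real polynomial of degree at most $D$ without negative roots. We read $1/R(-\lambda)$ as $R_2(-\lambda)/R_1(-\lambda)$.

\begin{lemma}\label{lem:rational}
Consider the squared loss, and let $R$ be admissible of degree $D$.
\begin{enumerate}
\item[(a)] If $|R|\le1$ on $[0,\infty)$ and $1/|R(-\lambda)|\le a/2$ on $[a,b]$, then $\Sp([a,b])\le2+\frac32D$.
\item[(b)] If $|R(u)|\le\epsilon\min(1,b/u)$ on $[0,\infty)$, $1/|R(-\lambda)|\le\epsilon$ on $[a,b]$, and $\eta=\epsilon^2\sqrt b/a\le1$, then $\Sp([a,b])\le(1+5\eta)(D+1)$.
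\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $R_2(u)-R_1(u)/R(-\lambda)$ vanishes at $u=-\lambda$. It thus equals $(u+\lambda)Q_\lambda(u)$ with $\deg Q_\lambda<D$. Setting $e_\lambda=R(\Gamma)h_\lambda/R(-\lambda)$, we get
\[
h_\lambda-e_\lambda=Q_\lambda(\Gamma)R_2(\Gamma)^{-1}\E[YK_X].
\]
Hence $r_\lambda+e_\lambda(X)$ belongs to the space $V$ spanned by $Y$ and the functions $\Gamma^jR_2(\Gamma)^{-1}\E[YK_X]$, $0\le j<D$, evaluated at $X$. This space does not depend on $\lambda$, and $\dim V\le D+1$.

(a) By \eqref{eq:stat}, $\sup_x|e_\lambda(x)|\le\|e_\lambda\|\le m_\lambda/2$. Then \eqref{eq:auerbach} gives $|r_\lambda|/m_\lambda\le\frac32\Phi_V+\frac12$, and the claim follows.

(b) Since $\sqrt u\,|R(u)|\le\epsilon\sqrt b$, \eqref{eq:stat} gives
\[
\E|e_\lambda(X)|\le\|\Gamma^{1/2}e_\lambda\|\le\epsilon^2\sqrt b\,\|h_\lambda\|\le\eta m_\lambda .
\]
Let $e'_\lambda$ and $V'$ be built in the same way from $R^2$. Then $V\subset V'$, $\dim V'\le2D+1$, and
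\[
\sup_x|e'_\lambda(x)|\le\epsilon^4m_\lambda/a\le\eta^2m_\lambda\le\eta m_\lambda .
\]
In the decomposition $r_\lambda=(r_\lambda+e_\lambda)+(e'_\lambda-e_\lambda)-e'_\lambda$, the first term lies in $V$ and the second in $V'$. Therefore
\[
|r_\lambda|/m_\lambda\le(1+\eta)\Phi_V+2\eta\Phi_{V'}+\eta ,
\]
and the right-hand side has expectation at most $(1+5\eta)(D+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Exponential loss.} Here $\ell=|\ell'|=\ell''$, so that $m_\lambda=L(h_\lambda)$ and $v_\lambda=-Y\dot h_\lambda(X)$. Let $\kappa=-\dot m_\lambda/m_\lambda=-\E[\bar\psi_\lambda v_\lambda]$. By Lemma~\ref{lem:energy},
\[
\E[\bar\psi_\lambda v_\lambda^2]=\ip{\dot h_\lambda}{H_\lambda\dot h_\lambda}/m_\lambda\le\kappa .
\]
The variance in Lemma~\ref{lem:length} is thus at most $\kappa-\kappa^2\le1/4$.

\emph{Logistic loss.} Let $U=Yh_\lambda(X)$. Then $\psi_\lambda=\sigma(-U)\le e^{-U}$, $\ell''=\psi_\lambda(1-\psi_\lambda)$ and $v_\lambda=-(1-\psi_\lambda)Y\dot h_\lambda(X)$. By \eqref{eq:stat}, $\lambda\|h_\lambda\|^2=\E[\psi_\lambda U]$. Lemma~\ref{lem:energy} and Jensen's inequality yield
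\[
\E[\bar\psi_\lambda v_\lambda^2]\le\frac{\ip{\dot h_\lambda}{H_\lambda\dot h_\lambda}}{m_\lambda}\le\frac14\E[\bar\psi_\lambda U]\le\frac14\E\Bigl[\bar\psi_\lambda\log\frac1{\psi_\lambda}\Bigr]\le\frac14\log\frac1{m_\lambda}.
\]
If $m_\lambda<\lambda$, then $\|h_\lambda\|<1$ and $m_\lambda\ge\sigma(-1)>1/4$. Hence $m_\lambda\ge\lambda/4$ in all cases, and Lemma~\ref{lem:length} gives $\Sp([a,b])\le1+\frac14\int_a^b\sqrt{\log(4/\lambda)}\,\dd\lambda/\lambda$. This is the stated bound.

\emph{Squared loss.} Let $J=\lceil\log_4(b/a)\rceil$, $q=\lceil\log_3(2/a)\rceil$ and
\[
R(u)=\prod_{j=0}^{J-1}\Bigl(\frac{u-2\cdot4^ja}{u+2\cdot4^ja}\Bigr)^q .
\]
Each fraction has modulus at most $1$ on $[0,\infty)$, and the $j$-th has modulus at most $1/3$ on $[4^ja,4^{j+1}a]$. Thus $1/|R(-\lambda)|=|R(\lambda)|\le a/2$ on $[a,b]$, and Lemma~\ref{lem:rational}(a) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}

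Parts (i) and (ii) follow from Theorem~\ref{thm:upper}.

\paragraph{Squared loss}
Let $\varphi(s)=\log\coth(|s|/2)$. This function is positive and decreasing in $|s|$, and
\begin{equation}\label{eq:phi}
\Bigl|\frac{e^{-s}-e^{-t}}{e^{-s}+e^{-t}}\Bigr|=e^{-\varphi(s-t)},\qquad
\int_0^\infty\varphi=\sum_{j\text{ odd}}\frac2{j^2}=\frac{\pi^2}4 .
\end{equation}
Fix $\nu\ge2$, and set $w=\nu^2$ and $I_\nu=\int_{1/\nu}^\nu\varphi$. For $\tau\ge w$, consider the block $[a',b']=[e^{-\tau},e^{w-\tau}]$, and let
\[
\epsilon=e^{-(\tau+3w)/4},\qquad \frac1\Delta=\max\Bigl\{\nu,\frac{\tau+3w}{8I_\nu}\Bigr\},\qquad q=\lceil\log_2(1/\epsilon)\rceil .
\]
Let $B(u)=\prod_s(u-e^{-s})/(u+e^{-s})$, where $s$ runs over $\Delta\mathbb Z\cap[\tau-w-\nu,\tau+\nu]$. For $t\in[\tau-w,\tau]$ and $1\le i\le\nu/\Delta$, the $i$-th node on each side of $t$ is at distance at most $i\Delta$ from $t$. Hence
\[
-\log|B(e^{-t})|\ge2\sum_{1\le i\le\nu/\Delta}\varphi(i\Delta)\ge\frac{2I_\nu}\Delta\ge\log\frac1\epsilon .
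\]
So $|B|\le\epsilon$ on $[a',b']$, and $|B|\le1$ on $[0,\infty)$. Define
\[
R(u)=B(u)\Bigl(\frac u{u+a'}\Bigr)^q\Bigl(\frac{b'}{u+b'}\Bigr)^{q+1}.
\]
Considering separately $u\le a'$, $a'\le u\le b'$ and $u\ge b'$, we find $|R(u)|\le\epsilon b'/(u+b')$. Moreover, for $\lambda\in[a',b']$,
\[
1/|R(-\lambda)|=|B(\lambda)|\,(1-a'/\lambda)^q\,(1-\lambda/b')^{q+1}\le\epsilon .
\]
Lemma~\ref{lem:rational}(b) thus applies with $\eta=e^{-w}$. The degree of $R$ is at most $(w+2\nu)/\Delta+2q+2$, so that
\[
\Sp([a',b'])\le(1+5e^{-w})\Bigl(\frac{w+2\nu}{8I_\nu}+1\Bigr)\tau+O_\nu(1).
\]
The blocks with $\tau=w,2w,\dots,\lceil T/w\rceil w$ cover $[a,1]$. Summing over them gives
\[
\limsup_{a\to0}\frac{\overline\Sp(a)}{T^2}\le(1+5e^{-w})\Bigl(\frac{1+2/\nu}{16I_\nu}+\frac1{2w}\Bigr).
\]
By \eqref{eq:phi}, the right-hand side tends to $1/(4\pi^2)$ as $\nu\to\infty$.

\paragraph{$p$-hinge loss}
Let $\zeta_\lambda=(1-Yh_\lambda(X))_+$, so that $\psi_\lambda=\zeta_\lambda^{p-1}$ and $\ell''=(p-1)\zeta_\lambda^{p-2}$. By \eqref{eq:stat},
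\[
m_\lambda=pL(h_\lambda)+\lambda\|h_\lambda\|^2\asymp\min\risk_\lambda .
\]
The map $\lambda\mapsto\min\risk_\lambda$ is non-decreasing and $\lambda\mapsto\lambda^{-1}\min\risk_\lambda$ is non-increasing. Hence $m_\lambda\asymp m_b$ on any octave $[b/2,b]$. Moreover $m_b\gtrsim b$ for $b\le1$: if $\|h_b\|\le1/2$ then $m_b\ge2^{1-p}$, and otherwise $m_b\ge b/2$ by \eqref{eq:stat}.

Since $\zeta_\lambda^{p-3/2}$ is proportional to $\sqrt{\psi_\lambda\ell''}$, Cauchy--Schwarz and Lemma~\ref{lem:energy} give
\[
\E\Bigl|\frac{\dd}{\dd t}\zeta_\lambda^{p-1/2}\Bigr|\lesssim\bigl(m_\lambda\ip{\dot h_\lambda}{H_\lambda\dot h_\lambda}\bigr)^{1/2}\le\bigl(m_\lambda\,\lambda\|h_\lambda\|^2\bigr)^{1/2}\le m_\lambda .
\]
The total variation $W$ of $\lambda\mapsto\zeta_\lambda^{p-1/2}$ over the octave therefore satisfies $\E[W]\lesssim m_b$. With $\beta=(2p-2)/(2p-1)<1$, one has $\psi_\lambda\le\psi_b+W^\beta$ on the octave. By Jensen's inequality,
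\[
\Sp([b/2,b])\lesssim1+m_b^{\beta-1}\lesssim b^{-1/(2p-1)} .
\]
Summing over $b=1,1/2,1/4,\dots$ down to $a$ concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}

A \emph{configuration} is a measure $Q$ of total mass $M\in(0,1]$ on $\{x\in\R^d:\|x\|\le1\}\times[-1,1]$. Its path minimizes $\int\ell(\ip hx,y)\,\dd Q+\lambda\|h\|^2/2$ over $h\in\R^d$. The \emph{weight} of a set $A$ at $\lambda$ is $\int_A|\ell'(\ip{h_\lambda}x,y)|\,\dd Q$, and its \emph{share} is its weight divided by the total weight. Below, $(e_j)$ denotes the canonical basis and $a$ is small.

\begin{lemma}\label{lem:config}
Suppose that disjoint sets $A_j$ have shares $w_j$ at parameters $\lambda_j\in\Lambda$. Then $\Cp(\Lambda)\ge\sum_jw_j^2$ for the linear kernel on the unit sphere of $\R^{d+1}$ and some distribution with $|Y|\le1$.
\end{lemma}

\begin{proof}
Draw $(x,Y)$ from $Q/M$ and an independent uniform sign $\varepsilon$, and set
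\[
X=\bigl(\sqrt Mx,\ \varepsilon\sqrt{1-M\|x\|^2}\bigr).
\]
The regularized risk is even in the last coordinate of its argument, so this coordinate vanishes at the minimizer. At the point $(h/\sqrt M,0)$, the risk is $1/M$ times the objective of the configuration at $h$. The two paths thus have the same predictions and the same shares, and Proposition~\ref{prop:env} applies.
\end{proof}

\paragraph{Exponential loss}
Let $N=\lfloor T/\log4\rfloor$ and put mass $2^{-i}$ at $(2^{-i/2}e_i,+1)$ for $1\le i\le N$. At $\lambda=4^{-j}$, the margin $u_i>0$ of atom $i$ solves $u_ie^{u_i}=4^{j-i}$, and its weight is $2^{-i}e^{-u_i}$.

Since $u_j\le\log2$, atom $j$ has weight at least $2^{-j}/2$. The atoms $i\ge j$ have total weight at most $2\cdot2^{-j}$. For $i<j$, one has $u_i\le(j-i)\log4$, so the weight $2^{-i}u_i4^{i-j}$ is at most $2^{-j}(j-i)2^{i-j}\log4$. The total weight is therefore at most $5\cdot2^{-j}$. Atom $j$ has share at least $1/10$, and $\overline\Cp(a)\ge N/100$.

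\paragraph{Logistic loss}
We use a sum of highly imbalanced problems. In such problems, logistic regression tilts the majority class exponentially \citep{owen07}. Let $N=\lfloor T/10\rfloor$ and, for $2\le j\le N$,
\[
\mu_j=e^{-3N}2^{-j},\qquad \eta_j^2=\frac{e^{-2N}2^{-j}}N,\qquad \lambda_j=N\eta_j^2\mu_j=e^{-5N}4^{-j}.
\]
The configuration consists of $N-1$ blocks lying in mutually orthogonal planes. Block $j$ has a majority of mass $2^{-j}$ and label $+1$, distributed as $(1/2,\eta_j(N+\xi))$ with $\xi\sim\mathrm{Bin}(N,1/2)$. It also has an atom of mass $\mu_j$ and label $-1$ at $(1/2,0)$.

Write the component of $h_\lambda$ in block $j$ as $(2\beta,\theta/\eta_j)$. The weights of the majority and of the atom are
\[
m^+=2^{-j}\,\E\bigl[\sigma(-\beta-\theta(N+\xi))\bigr],\qquad m^-=\mu_j\sigma(\beta).
\]
As $N\le N+\xi\le2N$, stationarity implies
\begin{equation}\label{eq:block}
m^+-m^-=4\lambda\beta,\qquad m^+\le\mu_j\theta\lambda/\lambda_j\le2m^+ .
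\end{equation}
In particular, $\theta>0$.

\emph{Step 1: total weight.} Let $\lambda\in[a,1]$. If $\beta\ge T$ then $m^+\le e^{-T}\le\lambda$, and if $\beta\le-T$ then $m^-\le\lambda$. Both contradict \eqref{eq:block}, so $|\beta|<T$. If $\theta\ge21$, then $\theta N\ge2T$ and $m^+\le\lambda\le\mu_j\lambda/\lambda_j$. Together with \eqref{eq:block}, this shows that $m^+\le21\mu_j\lambda/\lambda_j$ in all cases. Hence
\[
m^++m^-=2\min(m^+,m^-)+4\lambda|\beta|\le2\mu_j\min(1,21\lambda/\lambda_j)+4\lambda T .
\]
Now fix $j$ and $\lambda\in[4\lambda_j,64\lambda_j]\subset[a,1]$. Then $4NT\lambda\le\mu_j$, and $\mu_i\lambda_j/\lambda_i=2^{i-j}\mu_j$ for all $i$. Summing the last display over the blocks $i\ge j$ and $i<j$ bounds the total weight by
\[
(4+2\cdot21\cdot64+1)\mu_j\le2700\,\mu_j .
\]

\emph{Step 2: motion of block $j$.} For the same $\lambda$, \eqref{eq:block} gives $m^+\le\mu_j+4\lambda T\le2\mu_j$, and then $\theta\le4\lambda_j/\lambda\le1$. If $\beta$ were negative, we would have $m^+\ge2^{-j}\sigma(-2N)\ge\mu_je^N/2>2\mu_j$. Thus $\beta\ge0$, which gives $m^+\ge m^-\ge\mu_j/2$ and $\theta\ge\lambda_j/(2\lambda)$. It follows that $\theta\ge1/8$ at $\lambda=4\lambda_j$ and $\theta\le1/16$ at $\lambda=64\lambda_j$. By continuity, $\theta$ takes every value in $[1/16,1/8]$.

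\emph{Step 3: disjoint sets.} The margins $u$ of the majority are non-negative, so $e^{-u}/2\le\sigma(-u)\le e^{-u}$. The normalized weight of the majority, seen as a law for $\xi$, is then at least half of $\mathrm{Bin}(N,\sigma(-\theta))$. By Chebyshev's inequality and Steps 1 and 2, the majority points with $|\xi-N\sigma(-\theta)|<\sqrt N$ have share at least $\frac38\cdot\frac1{5400}$.

As $\theta$ ranges over $[1/16,1/8]$, the center $N\sigma(-\theta)$ covers an interval of length at least $N/80$. Each block thus provides at least $\sqrt N/160$ disjoint sets of this form, and Lemma~\ref{lem:config} gives $\overline\Cp(a)\gtrsim N^{3/2}$.

\paragraph{Squared loss}
The nodes below follow the tapered exponential clustering known in rational approximation \citep{tnw21}. Fix $\omega>2\pi$ and $\gamma\in(\pi^2/\omega^2,1/4)$. All indices range over the integers of $[T,T^2/\omega^2]$, whose number is $N\sim T^2/\omega^2$. Let
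\[
t_j=\omega\sqrt j,\qquad \mu_j=e^{-t_j}\in[a,e^{-\omega\sqrt T}],\qquad B_i=\prod_{l\ne i}\frac{\mu_i-\mu_l}{\mu_i+\mu_l}.
\]

\emph{Step 1: cardinal functions.} By \eqref{eq:phi} and a comparison of sums with integrals on each side of $i$,
\[
-\log|B_i|\le\int_0^\infty\varphi(t_i-\omega\sqrt v)\,\dd v=\frac2{\omega^2}\int_0^\infty s\,\varphi(t_i-s)\,\dd s\le\frac{\pi^2}{\omega^2}t_i+O(1).
\]
Hence $|B_i|\ge\mu_i^\gamma$ for small $a$. The functions
\[
f_i(\lambda)=\frac{2\mu_i}{(\lambda+\mu_i)B_i}\prod_{l\ne i}\frac{\lambda-\mu_l}{\lambda+\mu_l}
\]
satisfy $f_i(\mu_l)=\mathbf 1_{i=l}$. Computing residues gives
\[
f_i(\lambda)=\sum_j\frac{c_{ij}}{\lambda+\mu_j},\qquad c_{ij}=\frac{4\mu_i\mu_j}{(\mu_i+\mu_j)B_iB_j},\qquad |c_{ij}|\le4(\mu_i\wedge\mu_j)^{1-2\gamma}.
\]
Set $\xi_{ij}=N^3c_{ij}$. Since $1-2\gamma>1/2$ and $\mu_j\le e^{-\omega\sqrt T}$, one has $|\xi_{ij}|\le N^{-3}\sqrt{\mu_j}$ for small $a$.

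\emph{Step 2: the configuration.} Put mass $\mu_j$ at each \emph{anchor} $(e_j,1)$, and mass $1/(2N)$ at each \emph{probe} $(\xi_i,\sum_j\xi_{ij})$, where $\xi_i=(\xi_{ij})_j$. For small $a$, this is a configuration in $\R^N$. The residual of anchor $j$ is $v_j=1-\ip{h_\lambda}{e_j}$, and that of probe $i$ is $r_i=\sum_j\xi_{ij}v_j$. Stationarity reads
\[
v_j=\frac{\lambda-z_j}{\lambda+\mu_j},\qquad z_j=\frac1{2N}\sum_i\xi_{ij}r_i .
\]
With $\|r\|_1=\sum_i|r_i|$, we have $|z_j|\le N^{-4}\sqrt{\mu_j}\,\|r\|_1$, and consequently
\[
|r_i-N^3\lambda f_i(\lambda)|\le\sum_j\frac{|\xi_{ij}z_j|}{\mu_j}\le N^{-6}\|r\|_1 .
\]

\emph{Step 3: shares.} Take $\lambda=\mu_l$. The last display gives $\sum_{i\ne l}|r_i|\le N^{-5}\|r\|_1$ and $\|r\|_1\sim|r_l|\sim N^3\lambda$, uniformly in $l$. The weight of probe $l$ is thus equivalent to $N^2\lambda/2$. The anchors have total weight at most $\sum_j(\lambda+|z_j|)=O(N\lambda)$. Hence probe $l$ has share $1-O(1/N)$, and Lemma~\ref{lem:config} gives $\overline\Cp(a)\ge N-O(1)$. Letting $\omega\downarrow2\pi$ yields $\liminf_{a\to0}\overline\Cp(a)/T^2\ge1/(4\pi^2)$.

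\paragraph{$p$-hinge loss}
All labels equal $+1$. The configuration in $\R^2$ consists of an atom of mass $a$ at $(0,1)$ and of the curve $x_s=(1,-2s)/(4-s^2)$, $s\in[-1,1]$, with measure $\dd s/4$. For $h=(u,v)$,
\[
1-\ip h{x_s}=\frac{\tau-(s-v)^2}{4-s^2},\qquad \tau=4+v^2-u .
\]
At $\lambda=\omega a$ with $\omega\in[1,2]$, the objective divided by $a$ is $a^{-1}L_0(h)+J_\omega(h)$, where $L_0$ is the loss of the curve and $J_\omega(h)=(1-v)_+^p/p+\omega\|h\|^2/2$. The set $\{L_0=0\}$ is closed and convex, and for $|v|\le1$ it is described by $u\ge4+v^2$. The minimizer of $J_\omega$ on this set is therefore $(4+v_\omega^2,v_\omega)$, where $v_\omega\in(0,1/9)$ solves
\[
(1-v)^{p-1}=\omega v(9+2v^2).
\]
Note that $v_\omega$ is continuous and strictly decreasing in $\omega$.

As $a\to0$, $h_{\omega a}$ converges to this point uniformly in $\omega$. Indeed, along any sequence with $a\to0$ and $\omega\to\omega_0$, comparison with the constrained minimizer shows that $h_{\omega a}$ is bounded, that $L_0(h_{\omega a})\to0$, and that every limit point minimizes $J_{\omega_0}$ on $\{L_0=0\}$. For small $a$, we thus have $u\in[3,5]$, $v\in[0,1/2]$ and $\tau\le1/4$ for all $\lambda\in[a,2a]$, and $v$ covers an interval whose length is bounded away from zero.

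By stationarity in $u$, the weight of the curve lies in $[3\lambda u,4\lambda u]\subset[9\lambda,20\lambda]$. That of the atom is at most $\lambda$. The weight of the curve is carried by the arc $|s-v|<\sqrt\tau$, which therefore has share at least $9/10$. This weight is also at least $4^{-p}\int(\tau-s^2)_+^{p-1}\dd s\asymp\tau^{p-1/2}$, so $\sqrt\tau\lesssim a^{1/(2p-1)}$. Letting $\lambda$ vary gives $\gtrsim a^{-1/(2p-1)}$ disjoint arcs, and Lemma~\ref{lem:config} concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

Only the lower bounds need a proof. Take the distributions on the sphere built above, and multiply $(X,Y)$ by an independent uniform sign. This changes neither the linear path nor the shares of the events considered.

Let $\gamma=a^2$ and $k(x,x')=e^{-\gamma\|x-x'\|^2/2}$, which equals $e^{-\gamma}e^{\gamma\ip x{x'}}$ on the sphere. The map $h\mapsto-h(-\,\cdot)$ preserves the regularized risk, so the minimizer is odd. The odd part of the RKHS has kernel
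\[
e^{-\gamma}\sinh(\gamma\ip x{x'})=\gamma e^{-\gamma}\bigl(\ip x{x'}+\ip{\Theta(x)}{\Theta(x')}\bigr),
\]
for a feature map $\Theta$ with $\|\Theta(x)\|^2=\sinh(\gamma)/\gamma-1\le\gamma^2$. The Gaussian problem with parameter $\gamma e^{-\gamma}\lambda$ is thus the problem with features $(x,\Theta(x))$ and parameter $\lambda$.

Let $h_\lambda$ and $m_\lambda$ refer to the linear path. The gradient of the new objective at $(h_\lambda,0)$ has norm at most $\gamma m_\lambda$. By strong convexity, the predictions of the two paths differ by at most $\sqrt2\,\gamma m_\lambda/\lambda\le2am_\lambda$ for $\lambda\in[a,1]$. For both losses $\ell'$ is $1$-Lipschitz, so every share changes by $O(a)$. The shares used above are bounded away from zero, and the new parameters lie in $[a^3/e,1]$. Since $\log(e/a^3)\asymp T$, Proposition~\ref{prop:env} gives the result. \qed

\subsection{Proof of Proposition~\ref{prop:quartic}}

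Let $N=\lfloor(2a)^{-1/21}\rfloor$ and $\omega_j=1+j/N$. For $0\le j\le N$, put mass $aN^6$ at $(e_j,1/2)$ and mass $4a\omega_j$ at $(e_j,1)$. For $1\le j\le N$, put mass $aN^{20}$ at the probe $(N^{-4}(e_j-e_{j-1}),0)$. For small $a$, this is a configuration.

Consider first the pure quartic loss. With $\lambda=\omega a$, $\omega\in[1,2]$, and $r_j=\ip{h_\lambda}{e_j}-1/2$, stationarity reads
\[
N^6r_j^3+N^4\sum_{i:\,|i-j|=1}(r_j-r_i)^3=4\omega_j(\tfrac12-r_j)^3-\omega(\tfrac12+r_j).
\]
The right-hand side is decreasing in $r_j$ and equals $(\omega_j-\omega)/2\in[-1/2,1/2]$ at $r_j=0$. Applying this at the largest and at the smallest $r_j$ gives $\max_j|r_j|\le N^{-2}$. All residuals are therefore smaller than $1$ in absolute value, and the path is the same for every loss in the statement.

It also follows that $N^6r_j^3=(\omega_j-\omega)/2+O(N^{-2})$. At $\omega=\omega_l$ with $1\le l\le N$, this means that
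\[
r_j=(2N^7)^{-1/3}\bigl(j-l+O(1/N)\bigr)^{1/3},
\]
with real cube roots. The weight $aN^8|r_j-r_{j-1}|^3$ of probe $j$ is thus $O\bigl(aN(1+|j-l|)^{-2}\bigr)$, and it is equivalent to $aN/2$ for $j=l$. The other atoms have total weight $O(aN)$. The share of probe $l$ is bounded away from zero, and Lemma~\ref{lem:config} gives $\Cp([a,2a])\gtrsim N$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

We follow the linearization of \citet{vs26}, in a Hilbert space of paths. Write
\[
Pf=\E[f(Z)],\qquad P_nf=\frac1n\sum_{i=1}^nf(Z_i),\qquad P^*f=\frac1n\sum_{i=1}^n\frac{\delta_i}{\rho_i}f(Z_i),
\]
and let $\mathcal F_n$ be generated by the data and the pilot. The $\delta_i$ are independent given $\mathcal F_n$, and $\rho_i\ge\alpha s_n/n$. Hence, for any square-integrable $f$ with values in a separable Hilbert space,
\begin{equation}\label{eq:var}
\E\|(P^*-P_n)f\|^2\le\frac{P\|f\|^2}{\alpha s_n},\qquad \E\|(P_n-P)f\|^2\le\frac{P\|f\|^2}n .
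\end{equation}

Let $B=1+\sup_{\lambda\in\Lambda}\|h_\lambda\|$ and $F(z)=1+\phi_B(y)$. By Lemma~\ref{lem:energy}, the map $g(z):\lambda\mapsto g_\lambda(z)$ is bounded and Lipschitz, with constants $O(F(z))$. It thus has norm $O(F(z))$ in the Sobolev space $E=W^{1,2}(\Lambda,\HH)$, a separable Hilbert space that embeds continuously in $C(\Lambda,\HH)$. The same holds for $\lambda\mapsto A_\lambda(z)=\ell''(h_\lambda(x),y)K_x\otimes K_x$, with Hilbert--Schmidt operators in place of $\HH$.

\emph{Step 1: linearization.} By \eqref{eq:var}, both $(P^*-P)g_\lambda$ and $(P^*-P)A_\lambda$ are $O_\PP(s_n^{-1/2})$ uniformly in $\lambda$. The former is the gradient at $h_\lambda$ of the subsampled objective, which is $a$-strongly convex. Thus $\sup_\lambda\|h^*_\lambda-h_\lambda\|=O_\PP(s_n^{-1/2})$. When this supremum is at most $1$, Taylor's formula gives
\[
\bigl\|(P^*-P)g_\lambda+(P^*A_\lambda+\lambda)(h^*_\lambda-h_\lambda)\bigr\|\le(P^*F)\,\|h^*_\lambda-h_\lambda\|^2 .
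\]
Since $P^*F=O_\PP(1)$ and $s_n/n\to0$, we obtain, uniformly in $\lambda$,
\begin{equation}\label{eq:lin}
\sqrt{s_n}\,\nabla^2\risk_\lambda(h_\lambda)(h^*_\lambda-h_\lambda)=-\sqrt{s_n}\,(P^*-P_n)g_\lambda+o_\PP(1).
\end{equation}

\emph{Step 2: the probabilities.} The same strong convexity argument gives $\sup_\lambda\|\hat h_\lambda-h_\lambda\|=O_\PP(k_n^{-1/2})$. Hence $|\hat\psi_{\lambda,i}-\psi_\lambda(Z_i)|\le o_\PP(1)F(Z_i)$, uniformly in $i$ and $\lambda$. As $\psi_\lambda$ is bounded by $F$ and $O(F)$-Lipschitz in $\lambda$, $P_n\psi_\lambda$ converges in probability to $m_\lambda$ uniformly on $\Lambda$. Since $\min_{\lambda\in\Lambda}m_\lambda>0$, it follows successively that
\[
|\hat\Psi_i-\Psi(Z_i)|\le o_\PP(1)F(Z_i),\qquad \hat\Sp=\Sp(\Lambda)+o_\PP(1),\qquad |\hat q_i-q_\alpha(Z_i)|\le o_\PP(1)F(Z_i),
\]
uniformly in $i$. Both $\hat q_i$ and $q_\alpha$ are at least $\alpha$. Therefore $s_n/(n\rho_i)=\max(s_n/n,1/\hat q_i)$ differs from $1/q_\alpha(Z_i)$ by at most $o_\PP(1)F(Z_i)$.

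\emph{Step 3: convergence in $E$.} Let $f\in E$. Given $\mathcal F_n$, $\ip{\sqrt{s_n}(P^*-P_n)g}f_E$ is a sum of independent centered variables. By Step 2 and $PF^3<\infty$, its conditional variance satisfies
\[
\frac1n\sum_{i=1}^n\Bigl(\frac{s_n}{n\rho_i}-\frac{s_n}n\Bigr)\ip{g(Z_i)}f_E^2=P\bigl[\ip gf_E^2/q_\alpha\bigr]+o_\PP(1).
\]
As $\E[(\delta_i/\rho_i-1)^4\mid\mathcal F_n]\le\rho_i^{-3}$, the conditional fourth moments sum to at most $\alpha^{-3}s_n^{-1}P_n\ip gf_E^4=o_\PP(1)$. Lyapunov's theorem, applied conditionally along almost surely convergent subsequences, gives the Gaussian limit of each linear functional.

Let $\Pi_J$ be the projection onto the first $J$ vectors of an orthonormal basis of $E$. By \eqref{eq:var},
\[
\sup_n\E\bigl\|(\mathrm{id}-\Pi_J)\sqrt{s_n}(P^*-P_n)g\bigr\|_E^2\le\alpha^{-1}P\|(\mathrm{id}-\Pi_J)g\|_E^2\underset{J\to\infty}{\longrightarrow}0 .
\]
The sequence is thus asymptotically finite-dimensional. Together with the convergence of all linear functionals, this implies convergence in distribution in $E$ \citep[Theorem~1.8.4]{vw96}. The limit is centered Gaussian with the trace-class covariance $P[g\otimes g/q_\alpha]$. The embedding of $E$ in $C(\Lambda,\HH)$ and \eqref{eq:lin} give the announced convergence.

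Finally, the two covariance bounds follow from $\E[q_\alpha]=1$, $q_\alpha\ge(1-\alpha)\bar\psi_\lambda/\Sp(\Lambda)$ and $q_\alpha\ge\alpha$. \qed

\end{document}
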